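# Discounting Replaces the Link Function in Safe Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Kline and Wei (2026) solve safe reinforcement learning from human feedback (Safe RLHF) in discounted constrained MDPs by inverting three known link functions on the votes of a large panel. We show that the discount factor can replace both the known links and the panel. Putting idle steps in front of a trajectory rescales its return by a known factor. A random delay and a single vote then give a nearly unbiased estimate of the return, up to a fixed positive affine map.

We determine the resulting label complexity in the accuracy $\varepsilon$. Given one trajectory on the safety boundary, it is $\Theta(\varepsilon^{-2\beta/(\beta-1)})$ for unknown $\beta$-Hölder links and $\varepsilon^{-2}\exp(\Theta(\log^{1/4}(1/\varepsilon)))$ for unknown analytic links. Given only a harmless and a harmful trajectory, it is infinite for Hölder links and $\exp(\Theta(\log^2(1/\varepsilon)))$ for analytic links. The lower bounds hold for every discount factor and every adaptive learner.

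## 1 Introduction

Safe RLHF maximizes helpfulness subject to a harmlessness constraint, with both quantities observed only through binary human labels (Dai et al., 2023). Liu, Kline and Wei (2026) model it as an infinite horizon discounted constrained Markov decision process (CMDP). Following Zhang and Ying (2025a), their algorithm NPGPD-HF shows each query to $M$ evaluators and applies the inverse link function to the vote share. Their stated bound calls for $M=\tilde O(L^2\varepsilon^{-2})$ and $\tilde O(L^2\varepsilon^{-4})$ labels in total. Here $L$ is the Lipschitz constant of the inverse link, which for the Bradley–Terry model is exponential in $1/(1-\gamma)$.

The link of a real population of evaluators is not known. In episodic problems this can make the optimal policy unidentifiable (Wang, Liu and Jin, 2023). The model of Liu et al. has two features that episodic models lack: evaluators discount, and the learner chooses how long a trajectory to show. This suggests a question.

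> *Can discounting take the place of knowing the link functions, and at what cost in labels?*

It can. Delaying two trajectories by $k$ common steps changes the preference probability from $\sigma(x)$ to $\sigma(\gamma^kx)$. Since $\gamma^{-k}(\sigma(\gamma^kx)-\frac12)\to\sigma'(0)x$, delay makes any smooth link look linear. It also amplifies the noise of the vote, and we determine the best trade-off between these two effects.

**Summary of contribution:**

We assume that the CMDP has an idle step that can precede any trajectory. An *anchor* is a trajectory on the safety boundary, and a *bracket* is one harmless and one harmful trajectory. The worst-case label complexity in $\varepsilon$ is as follows.

| Unknown links | Given an anchor | Given only a bracket |
|---|---|---|
| bi-Lipschitz | infinite | infinite |
| Hölder, $\beta>1$ | $\Theta(\varepsilon^{-2\beta/(\beta-1)})$ | infinite |
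| analytic | $\varepsilon^{-2}\exp\big(\Theta(\log^{1/4}\frac1\varepsilon)\big)$ | $\exp\big(\Theta(\log^{2}\frac1\varepsilon)\big)$ |

The anchored rates are attained by a primal-dual method that uses one evaluator per query and fits neither a reward model nor a link. In the analytic case it compares a trajectory with a delayed copy of itself. When all transition probabilities are positive and $\gamma\ge\frac12$, as in the experiment of Liu et al., an idle step is automatic and an anchor is cheap to learn. In that setting $\varepsilon^{-2-o(1)}$ labels suffice with three unknown analytic links and no side information.

## 2 Preliminary

**Discounted CMDP:** We consider $\mathrm{CMDP}(S,A,P,r,g,b,\gamma,\rho)$ with $S,A$ finite, $|A|\ge2$, $\gamma\in(0,1)$, and reward and utility $r,g:S\times A\to[0,1]$. Put $G=1/(1-\gamma)$ and $I=[-G,G]$, and let $b\in[0,G]$. The symbol $\diamond$ stands for $r$ or $g$. A finite or infinite trajectory has return $R_\diamond(\tau)=\sum_t\gamma^t\diamond(s_t,a_t)$. We write $Q^\pi_\diamond$ for the action value and $V^\pi_\diamond$ for the value from $\rho$. The optimum is $V^\star=\max\{V_r^\pi:V_g^\pi\ge b\}$, attained by a stationary policy $\pi^\star$.

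**Assumption 2.1 (Slater condition).** Some policy has $V_g^\pi\ge b+\xi$, where $\xi>0$ is known.

**Human Feedback:** The learner knows $\gamma$ and can simulate from any state-action pair. It does not observe $r$, $g$ or $b$. It may show evaluators any finite *feasible* trajectories, meaning that every transition in them has positive probability. As in Liu et al., a query returns a conditionally independent bit, either pairwise or absolute:
$$\mathbb P(o_\diamond=1)=\sigma_\diamond\big(R_\diamond(\tau_1)-R_\diamond(\tau_0)\big),\qquad \mathbb P(o_c=1)=\sigma_c\big(R_g(\tau)-b\big).$$

**Link Functions:** The learner knows only that $\sigma_r,\sigma_g,\sigma_c$ lie in one of the following classes.

- $\mathcal L_1$ consists of the maps $\sigma:I\to[0,1]$ with $\sigma(0)=\frac12$ whose difference quotients lie in $[1/L,K]$. This is the regularity assumed by Liu et al.
- $\mathcal L_\beta$, for $\beta>1$, consists of the $\sigma\in\mathcal L_1$ whose derivative of order $m=\lceil\beta\rceil-1$ is $(\beta-m)$-Hölder with constant $K$.
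- $\mathcal L_{\rm an}$ consists of the $\sigma\in\mathcal L_1$ that extend holomorphically to $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,I)<\kappa\}$ with $|\sigma|\le K$.

We take the constants so that the logistic link $\sigma_0(z)=1/(1+e^{-z})$ would still belong to the class with smaller $K$ and $L$. For $\mathcal L_{\rm an}$, one may take $\kappa=\pi/2$, $K=2$ and $L>1/\sigma_0'(G)$. The classes are convex, so they cover evaluators drawn at random from a population with different links. For the two smooth classes, $L_0\le L$ denotes a known upper bound on $1/\sigma_r'(0)$ and $1/\sigma_g'(0)$.

**Assumption 2.2 (Idle step).** The learner knows a state-action pair $\varnothing$ with $P(s\mid\varnothing)>0$ for every $s\in S$.

In a dialogue, $\varnothing$ is a filler turn that anything may follow. The values $r(\varnothing)$ and $g(\varnothing)$ are arbitrary and unknown. The assumption serves only to make delayed trajectories feasible. If infeasible trajectories may be shown, our upper bounds hold without it.

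**Anchors and Brackets:** A *$\zeta$-anchor* is a distribution $\nu$ on infinite feasible trajectories that the learner can sample and that satisfies $|\mathbb E_\nu R_g-b|\le\zeta$. It is a concrete version of the virtual boundary trajectory of Liu et al. For example, if $b$ is the harmlessness of a baseline policy, that policy's rollouts form a $0$-anchor. A *bracket* is a pair of infinite feasible trajectories with $R_g(\tau^-)\le b\le R_g(\tau^+)$. Only finite prefixes are ever used.

**Problem Formulation:** After a fixed budget of adaptively chosen queries, the learner outputs a mixture of policies with values $\bar V_r,\bar V_g$. Its error is
$$\mathrm{err}=[V^\star-\bar V_r]_++[b-\bar V_g]_+ .$$
The label complexity is the least budget that guarantees $\mathbb E\,\mathrm{err}\le\varepsilon$ on all instances. In the table, $\gamma$, the link class, $|S|\ge5$, $|A|$ and $\xi\le\gamma(1-\gamma)/4$ are fixed and $\varepsilon\to0$.

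## 3 NPGPD-DT: Natural Policy Gradient Primal-Dual Method with Delayed Trajectories

Fix a horizon $H$. For an infinite trajectory $\tau$ and $k\in\{0,1,\dots,\infty\}$, let $\tau^{[k]}$ be the first $H+1$ steps of "$k$ copies of $\varnothing$, then $\tau$". Put $x_\diamond(\tau)=R_\diamond(\tau)-G\diamond(\varnothing)\in I$ and $\gamma^\infty=0$. Then
$$R_\diamond(\tau^{[k]})=G\diamond(\varnothing)+\gamma^kx_\diamond(\tau)-e_k,\qquad 0\le e_k\le G\gamma^{H+1}.\tag{1}$$

A *delay rule* is a finite list of triples $(k_i,j_i,w_i)$ with delays $k_i<j_i\le\infty$ and real weights $w_i$. Its *scales* are $t_i=\gamma^{k_i}-\gamma^{j_i}$ and its *size* is $W=\sum_i|w_i|$. Its *defect* on a link class is
$$\sup_{\sigma}\ \sup_{x\in I}\Big|\sum_iw_i\big(\sigma(t_ix)-\tfrac12\big)-\sigma'(0)x\Big|.$$

To *score* $\tau$, draw $i$ with probability $|w_i|/W$ and ask one evaluator to compare $\tau^{[k_i]}$ with $\tau^{[j_i]}$. The score is
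$$Y_\diamond(\tau)=W\operatorname{sign}(w_i)\big(o_\diamond-\tfrac12\big).$$
If the defect is at most $\delta$, then (1) gives
$$|Y_\diamond(\tau)|\le \frac W2,\qquad\big|\mathbb E[Y_\diamond(\tau)\mid\tau]-\sigma_\diamond'(0)x_\diamond(\tau)\big|\le\bar\delta:=\delta+WKG\gamma^{H+1}.\tag{2}$$

### 3.1 Algorithm

Start from $\theta^{(0)}=0$ and $\lambda^{(0)}=0$, and let $\pi^{(t)}$ be the softmax policy of $\theta^{(t)}$. Each iteration $t=0,\dots,T-1$ has three steps.

**Step 1: Score one rollout per state-action pair.** For each $(s,a)$, sample $\tau$ from $(s,a)$ under $\pi^{(t)}$. Set $U^{(t)}(s,a)=Y_r(\tau)+\lambda^{(t)}Y_g(\tau)$.

**Step 2: Score the constraint.** Sample $\tau$ from $\rho$ under $\pi^{(t)}$, and sample $\tau'$ from the anchor. Set $Z^{(t)}=Y_g(\tau)-Y_g(\tau')$.

**Step 3: Update both variables.** With $\mathcal P$ denoting projection, set
$$\theta^{(t+1)}=\theta^{(t)}+\eta_1U^{(t)},\qquad \lambda^{(t+1)}=\mathcal P_{[0,\Lambda]}\big(\lambda^{(t)}-\eta_2Z^{(t)}\big).$$

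The output is the uniform mixture of $\pi^{(0)},\dots,\pi^{(T-1)}$. The method uses $2(|S||A|+1)T$ labels.

### 3.2 Analysis

**Theorem 3.1.** For every $\delta\in(0,1)$ there are explicit delay rules with defect at most $\delta$ and the following sizes.

(a) On $\mathcal L_\beta$: $\ W\le C\big(1+(KG^\beta/\delta)^{1/(\beta-1)}\big)$.

(b) On $\mathcal L_{\rm an}$: $\ W\le C(1+G/\kappa)\exp\Big(C\log^{1/4}\big(2+\frac{(K+1)G}{\kappa\delta}\big)\Big)$.

The constant $C$ depends only on $\gamma$ and, in (a), on $\beta$. It is uniform over $\gamma\in[\frac12,1)$.

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold, with links in $\mathcal L_\beta$ or $\mathcal L_{\rm an}$. Run NPGPD-DT with a $\zeta$-anchor, a rule of size $W$ and defect at most $\delta$, and
$$\Lambda=KL_0\Big(1+\frac G\xi\Big),\qquad\eta_1=\frac{\sqrt{2\log|A|}}{\Lambda W\sqrt T},\qquad\eta_2=\frac{\Lambda}{W\sqrt T}.$$
Then
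$$\mathbb E\,\mathrm{err}\le L_0G\Lambda\Big(\underbrace{4W\sqrt{\tfrac{\log|A|}{T}}}_{\text{vote noise}}+\underbrace{6\delta}_{\text{unknown link}}+\underbrace{6WKG\gamma^{H+1}}_{\text{truncation}}\Big)+\underbrace{L_0K\Lambda\zeta}_{\text{anchor}}.$$

The proofs are in Appendices C and D. Now take $\delta=\varepsilon/(48L_0G\Lambda)$, choose $H$ with $WKG\gamma^{H+1}\le\delta$, and set $T=\lceil(16L_0G\Lambda W/\varepsilon)^2\log|A|\rceil$.

**Corollary 3.1.** If $\zeta\le\varepsilon/(2L_0K\Lambda)$, then NPGPD-DT achieves $\mathbb E\,\mathrm{err}\le\varepsilon$ with $H=O(\log\frac1\varepsilon)$. The number of labels is $|S||A|\log|A|$ times
$$O\big(\varepsilon^{-2\beta/(\beta-1)}\big)\ \text{ on }\mathcal L_\beta,\qquad \varepsilon^{-2}\exp\big(O(\log^{1/4}\tfrac1\varepsilon)\big)\ \text{ on }\mathcal L_{\rm an}.$$

**Insights:** The bound involves $L_0$ and not $L$. For Bradley–Terry evaluators $L_0=4$, so the dependence on $1/(1-\gamma)$ is polynomial.

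A single delay is already useful. For links in $\mathcal L_3$ with $\sigma(-z)=1-\sigma(z)$, the score $\gamma^{-k}(o-\frac12)$ has defect $O(\gamma^{2k})$, which gives $O(\varepsilon^{-3})$ labels. The rules in (a) compare a delayed trajectory with the all-idle one. The rule in (b) compares two delays of the same trajectory, which supplies many more scales at each magnitude.

## 4 Lower Bounds

The rates of Corollary 3.1 are optimal in $\varepsilon$, up to the constant in the exponent in the analytic case. This holds even for learners that know $P$, fit reward models, and repeat queries.

**Theorem 4.1.** Fix $\gamma\in(0,1)$ and a link class. There are $c,\varepsilon_0>0$ such that for each $\varepsilon\le\varepsilon_0$ there are two instances with five states, two actions, $\xi=1$, an idle step and a $0$-anchor, for which achieving $\mathbb E\,\mathrm{err}\le\varepsilon$ on both

(a) is impossible with any budget on $\mathcal L_1$;

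(b) takes at least $c\,\varepsilon^{-2\beta/(\beta-1)}$ labels on $\mathcal L_\beta$;

(c) takes at least $\varepsilon^{-2}\exp(c\log^{1/4}\frac1\varepsilon)$ labels on $\mathcal L_{\rm an}$.

The two instances differ only in the reward of one state and in $\sigma_r$. In one of them all links are logistic.

The proof is in Appendix E. It also shows that Assumption 2.2 cannot simply be dropped: without the idle state, no budget suffices even for analytic links.

**Insights:** In the hard instance, the observable return gaps are differences of two geometric sequences. This set is so thin that a Lipschitz function on it is matched to accuracy about $\gamma^n$ by a polynomial of size $\exp(O(n^4))$. A reward change of size $\exp(-Cn^4)$ can therefore be absorbed into an analytic link, leaving only a fraction of about $\gamma^n$ visible. This is the source of the exponent $\frac14$.

## 5 Locating the Safety Threshold

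Without an anchor, the learner must find $b$ from absolute labels. These reveal $b$ as the return at which $\sigma_c$ crosses $\frac12$, and there may be no trajectory with a return near that value.

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold, and suppose the learner is given only a bracket.

(a) On $\mathcal L_{\rm an}$, $\exp(O(\log^2\frac1\varepsilon))$ labels suffice for $\mathbb E\,\mathrm{err}\le\varepsilon$.

(b) For every $\gamma\in(0,1)$ and all small $\varepsilon$, $\exp(\Omega(\log^2\frac1\varepsilon))$ labels are necessary on $\mathcal L_{\rm an}$, and no budget suffices on $\mathcal L_1$ or $\mathcal L_\beta$. This holds with five states, two actions and $\xi=\gamma(1-\gamma)/4$, even if $P,r,g,\sigma_r,\sigma_g$ are known.

Thus, for analytic links, unknown pairwise links cost a subpolynomial factor, while an unknown absolute link makes the problem superpolynomial. The second cost disappears when trajectories can be spliced freely.

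**Theorem 5.2.** Let Assumption 2.1 hold. Suppose that all transition probabilities are positive, $\gamma\ge\frac12$, $\sigma_c\in\mathcal L_1$ and $G\min g\le b$. For $\zeta\in(0,1)$, one can construct a trajectory $\tau$ with $\mathbb E|R_g(\tau)-b|\le3\zeta$ from $\tilde O((|S||A|+G)L^2\zeta^{-2})$ absolute labels. Hence the rates in $\varepsilon$ of Corollary 3.1 hold without a given anchor.

The condition $G\min g\le b$ excludes only vacuous constraints. Both proofs are in Appendix F.

## 6 Conclusion

In the discounted feedback model, delay lets the learner rescale return gaps by known factors. This replaces knowledge of smooth pairwise links, at a cost that we determined, and leaves the safety threshold as the hardest quantity to learn.

The method relies on evaluators discounting from the first displayed step at the known rate $\gamma$. This is part of the model of Liu et al., and we have not tested it on human evaluators. Our bounds are sharp in $\varepsilon$ only, and the constants in Theorem 3.1(b) are not optimized. The lower bounds concern learners that show feasible trajectories. The optimal joint dependence on $\varepsilon$, $|S|$, $|A|$ and $\gamma$ remains open.

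# Supplementary Materials

## A Related work

**Unknown links.** Wang, Liu and Jin (2023, Lemma 2) give a two-step MDP in which two links explain the same preferences and lead to different optimal policies. Our hard instance builds on that idea, but must hide the change from infinitely many delayed comparisons. Zhang and Ying (2025b) handle an unknown link by asking evaluators to compare the average returns of two batches of trajectories. They converge to a stationary policy, up to a floor that depends on the batch size. Kallus (2025) learns policies in a single-index model under an identification assumption, which he verifies when reward differences fill an interval. We compare single trajectories, obtain global optimality, and allow the set of returns to be countable.

**Safe RLHF.** The feedback model is that of Liu, Kline and Wei (2026). Chen et al. (2026) require every executed policy to be feasible, which we do not, and use $\tilde O(\varepsilon^{-8})$ human queries in fixed dimension. Our primal-dual update is that of Ding et al. (2020), analyzed through per-state regret as in Even-Dar et al. (2009). That part of the argument is standard.

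**Extrapolation.** Apesteguia and Ballester (2018) observed that discounting pushes random-utility choice probabilities toward $\frac12$, and treated this as an obstacle to estimation. Once delay is viewed as a rescaling, Theorem 3.1(a) is Richardson extrapolation (Richardson and Gaunt, 1927). Its bias-variance trade-off is the one familiar from higher-order derivative estimation (Fabian, 1967; Polyak and Tsybakov, 1990). The contour formulas below are classical (Walsh, 1935). The search in Theorem 5.2 follows the idea of the robust $\beta$-encoders of Daubechies et al. (2006). To our knowledge, the use of delay to remove an unknown link, the clustered rule of Theorem 3.1(b), and the lower bounds are new.

## B Supporting Lemmas

Constants $c,C>0$ may change from line to line. Outside Appendix C they may depend on $\gamma$, the link class and the number $u$ fixed below.

**Lemma B.1 (Known facts).**

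(i) (Kakade and Langford, 2002.) Let $d^\star$ be the discounted state distribution of $\pi^\star$ from $\rho$. Then $V_\diamond^{\pi^\star}-V_\diamond^\pi=G\,\mathbb E_{s\sim d^\star}\langle\pi^\star(\cdot|s)-\pi(\cdot|s),Q^\pi_\diamond(s,\cdot)\rangle$.

(ii) (Ding et al., 2020.) Under Assumption 2.1 there is $\lambda^\star\in[0,G/\xi]$ with $V_r^\pi+\lambda^\star(V_g^\pi-b)\le V^\star$ for every $\pi$.

(iii) (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2.) Exponential weights on $|A|$ actions, with step $\eta$ and payoffs in $[-B,B]$, has regret at most $\log|A|/\eta+\eta B^2T/2$ over $T$ rounds.

(iv) (Zinkevich, 2003.) Projected gradient descent on $[0,\Lambda]$, with step $\eta$ and gradients in $[-B,B]$, has regret at most $\Lambda^2/(2\eta)+\eta B^2T/2$ over $T$ rounds.

**Lemma B.2 (Le Cam's two-point bound).** Let two instances have the same dynamics and side information, and let one of them have logistic links. Suppose that the label probabilities of every query differ by at most $\delta$, and that the two errors of every output sum to at least $D$. Then a learner with at most $\sigma_0'(G)/(2\delta^2)$ labels has $\mathbb E\,\mathrm{err}\ge D/4$ on one instance. If $\delta=0$, this holds for every budget.

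*Proof.* A logistic label probability $p$ satisfies $p(1-p)\ge\sigma_0'(G)$. Each query therefore adds at most $\delta^2/\sigma_0'(G)$ to the Kullback–Leibler divergence between the two laws of the interaction. By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence the two expected errors sum to at least $D/2$. ∎

Fix $u\in(\frac14,\frac12)$ outside the countable field $\mathbb Q(\gamma)$. Define
$$\Gamma=\{0\}\cup\{\gamma^k,u\gamma^k:k\ge0\},\qquad \Gamma_n=\{\gamma^k,u\gamma^k:0\le k<n\},\qquad E=\Gamma-\Gamma .$$
The set $E\subset[-1,1]$ is compact and symmetric.

**Lemma B.3 (No near coincidences).** There is $C$ such that $|p_1|\le C|up_1+p_2|$ whenever $p=(p_1,p_2)$ is a signed sum of at most four vectors of the form $(\gamma^k,0)$ or $(0,\gamma^k)$.

*Proof.* Otherwise there are such vectors $p^{(i)}$ with $p_1^{(i)}\neq0$ and $|up_1^{(i)}+p_2^{(i)}|/|p_1^{(i)}|\to0$. Write each with the fewest possible terms, so that no nonempty subsum vanishes. The ratio is invariant under scaling, so we may assume that the least exponent is $0$.

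Pass to a subsequence on which the number of terms, their signs and their types are constant, and each exponent is constant or tends to infinity. Then $p^{(i)}$ converges to the sum $p$ of the constant terms. This is a nonempty subsum, so $p\ne0$, and its entries lie in $\mathbb Q(\gamma)$. Since $|p_1^{(i)}|\le4$, we get $up_1+p_2=0$. This contradicts $u\notin\mathbb Q(\gamma)$. ∎

**Lemma B.4 (A polynomial that is small on $E$).** Let $h=\gamma^n\le\frac12$. There is a monic polynomial $\omega$ of degree $N=19200\,n^3$, with all zeros in $E$, such that $|\omega|\le h^{N+2}$ on $E$.

*Proof.* Put $m=300n^2$ and $N_1=16nm$, and let
$$\omega(z)=z^{3N_1}\prod_{a\in\Gamma_{2n}}\ \prod_{a'\in\Gamma_m}\big(z-(a-a')\big)\big(z+(a-a')\big).$$
The double product has degree $N_1$, so $\omega$ has degree $4N_1=N$. On $E$, each linear factor has modulus at most $2\le h^{-1}$. Let $z=a-a'$ with $a,a'\in\Gamma$.

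If neither $a$ nor $a'$ is in $\Gamma_{2n}$, then $|z|\le h^2$. Hence $|\omega(z)|\le h^{6N_1-N_1}\le h^{N+2}$.

Otherwise, since $|\omega|$ is even, we may assume $a\in\Gamma_{2n}$. If $a'\in\Gamma_m$, then $\omega(z)=0$. If not, then $0\le a'\le\gamma^m$, and for each $k<m$ the factor $z-(a-\gamma^k)=\gamma^k-a'$ lies in $[0,\gamma^k]$. Thus $|\omega(z)|\le\gamma^{m(m-1)/2}h^{-N}$. This is at most $h^{N+2}$, because $m(m-1)/2\ge128n^2m+2n=n(2N+2)$. ∎

**Lemma B.5 (Polynomial approximation on $E$).** Let $\varphi:\mathbb R\to[-1,1]$ be odd and $C_1$-Lipschitz, and let $\gamma^n\le\frac12$. There is an odd real polynomial $\psi$ with
$$\sup_E|\psi-\varphi|\le C(1+C_1)n^2\gamma^n,\qquad\sup_{|z|\le G+\kappa+4}|\psi(z)|\le e^{Cn^4}.$$

*Proof.* Let $h=\gamma^n$. Every point of $E$ is within $h$ of one of the at most $(2n+1)^2$ differences of points of $\Gamma_n\cup\{0\}$. So the closed real $h$-neighborhood of $E$ is a finite union of disjoint intervals $J_l$, each of length at least $2h$, with total length at most $4h(2n+1)^2$.

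Let $\mathcal C_l$ be the positively oriented boundary of the rectangle $J_l+\mathrm i[-h,h]$. These contours have total length at most $16h(2n+1)^2$ and stay at distance at least $h$ from $E$. On them, the polynomial of Lemma B.4 therefore satisfies $|\omega|\ge h^N$. Choose $z_l\in E\cap J_l$ and define the polynomial
$$\psi(z)=\sum_l\frac{\varphi(z_l)}{2\pi\mathrm i}\oint_{\mathcal C_l}\Big(1-\frac{\omega(z)}{\omega(y)}\Big)\frac{dy}{y-z}.$$

Let $z\in E\cap J_l$. The term $1$ contributes exactly $\varphi(z_l)$, which is within $C_1|J_l|$ of $\varphi(z)$. The other term has integrand of modulus at most $h^2/h$, so it contributes $O(n^2h^2)$. This proves the first bound.

For $|z|=G+\kappa+4$ we have $|y-z|\ge1$ and $|\omega(z)/\omega(y)|\le(C/h)^N\le e^{Cn^4}$. The maximum principle gives the second bound. Finally, take real parts of the coefficients and then the odd part of $\psi$. Both operations preserve the two bounds. ∎

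## C Proof of Theorem 3.1

Let $q$ be the largest power of $\gamma$ with $q\le\frac14$. Then $q\le\gamma$, and $q>\frac18$ when $\gamma\ge\frac12$. Constants in this section depend only on $\beta$ and a lower bound for $q$.

Given distinct positive scales $t_i$, we use the weights
$$w_i=\frac{\ell_i}{t_i},\qquad\ell_i=\prod_{i'\ne i}\frac{t_{i'}}{t_{i'}-t_i}.$$
Put $\Phi(t)=(\sigma(tx)-\frac12)/t$, with $\Phi(0)=\sigma'(0)x$. Then $\sum_iw_i(\sigma(t_ix)-\frac12)=\sum_i\ell_i\Phi(t_i)$ is the value at $0$ of the Lagrange interpolant of $\Phi$.

**Part (a).** Let $h\le1$ be a power of $\gamma$, and let $m=\lceil\beta\rceil-1$. Take $t_i=hq^i$ for $0\le i<m$, with $j_i=\infty$. The $\ell_i$ do not depend on $h$, so $W\le C/h$.

The rule is exact for the Taylor polynomial of $\sigma$ of degree $m$ at $0$. The Taylor remainder at $z$ is at most $K|z|^\beta$. So the defect is at most $CKG^\beta h^{\beta-1}$. Take the largest admissible $h$ for which this is at most $\delta$.

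**Part (b).** Put $R=\kappa/G$, and let $h$ be the largest power of $\gamma$ with $h\le\min\{1,R/2\}$. For $n\ge2$, use the scales
$$t_{d,j}=hq^{n-d}(1-q^j),\qquad0\le d\le n,\quad1\le j\le m_d:=1+\lfloor d^2/48\rfloor .$$
They are distinct, and each is a difference of two powers of $\gamma$. We call $d$ the cluster of $t_{d,j}$. We will twice use the identity $\sum_{d=0}^{n}(n-d)d^2=n^2(n^2-1)/12$.

*The defect.* The function $\Phi$ is holomorphic on $|t|<R$, and Schwarz's lemma bounds it there by $(K+1)/R$. Hermite's remainder formula on a circle $|y|=R'\in(h,R)$ reads
$$\Phi(0)-\sum_i\ell_i\Phi(t_i)=\frac1{2\pi\mathrm i}\oint\frac{\Phi(y)}{y}\prod_i\frac{-t_i}{y-t_i}\,dy .$$
Let $R'\to R$ and use $R-t_i\ge h$. The defect is at most
$$\frac{K+1}R\,q^{\sum_d(n-d)m_d}\le\frac{K+1}{R}\,q^{n^2(n^2-1)/576}.\tag{3}$$

*The size.* Fix $t=t_{d,j}$. We split the factors $t'/|t'-t|$ of $|\ell_{d,j}|$ according to the cluster $d'$ of $t'$.

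- If $d'>d$, then $t/t'\le\frac43\,4^{d-d'}\le\frac13$, so the factor is at most $\exp(2\cdot4^{d-d'})$. These factors have product at most $\exp(2\sum_{i\ge1}4^{-i}m_{d+i})\le q^{-C(1+d^2)}$.
- If $d'=d$, the factor is at most $1/((1-q)q^{m_d-1})\le q^{-m_d}$. These factors have product at most $q^{-m_d^2}\le q^{-d^4/2304-d^2/24-1}$.
- If $d'<d$, then $t'/t\le\frac43q^{d-d'}\le\frac13$, so the factor is at most $2q^{d-d'}\le q^{(d-d')/2}$. These factors have product at most $q^{\frac12\sum_{d'<d}(d-d')m_{d'}}\le q^{d^2(d^2-1)/1152}$.

Multiplying the three bounds gives $|\ell_{d,j}|\le q^{d^4/2304-C(1+d^2)}$. Hence $\sum_{d,j}|\ell_{d,j}|\le C$, uniformly in $n$. Every scale is at least $\frac34hq^n$, so $W\le Cq^{-n}/h$.

Finally, take the least $n\ge2$ for which (3) is at most $\delta$. Then $n\le C\log^{1/4}\big(2+\frac{K+1}{R\delta}\big)$ and $1/h\le C(1+G/\kappa)$. ∎

## D Proof of Theorem 3.2

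Write $\alpha_\diamond=\sigma_\diamond'(0)\in[1/L_0,K]$ and $V_\diamond^{(t)}=V_\diamond^{\pi^{(t)}}$. Note that $\Lambda\ge1$.

**Primal bound.** By (2), $|U^{(t)}(s,a)|\le\Lambda W$. Lemma B.1(iii) gives, for every $s$ and on every sample path,
$$\sum_t\big\langle\pi^\star(\cdot|s)-\pi^{(t)}(\cdot|s),U^{(t)}(s,\cdot)\big\rangle\le\Lambda W\sqrt{2T\log|A|}.$$
Given the history before iteration $t$, the mean of $U^{(t)}(s,a)$ is within $2\Lambda\bar\delta$ of
$$\alpha_r\big(Q_r^{\pi^{(t)}}(s,a)-Gr(\varnothing)\big)+\lambda^{(t)}\alpha_g\big(Q_g^{\pi^{(t)}}(s,a)-Gg(\varnothing)\big).$$
The terms involving $\varnothing$ do not depend on $a$, so they cancel in the inner product. Take expectations, apply Lemma B.1(i), and use $V_g^{\pi^\star}\ge b$:
$$\frac1T\sum_t\mathbb E\Big[\alpha_r(V^\star-V_r^{(t)})+\lambda^{(t)}\alpha_g(b-V_g^{(t)})\Big]\le G\Lambda\Big(W\sqrt{\tfrac{2\log|A|}T}+4\bar\delta\Big).\tag{4}$$

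**Dual bound.** Since $|Z^{(t)}|\le W$, Lemma B.1(iv) gives $\sum_t(\lambda^{(t)}-\lambda)Z^{(t)}\le\Lambda W\sqrt T$ for all $\lambda\in[0,\Lambda]$ on every sample path. By (2),
$$Z^{(t)}=\alpha_g(V_g^{(t)}-b)+B_t+M_t,$$
where $|B_t|\le2\bar\delta+K\zeta$ and the $M_t$ are martingale differences with $\mathbb EM_t^2\le W^2$.

Choose $\lambda=\Lambda\mathbf 1\{\bar V_g<b\}$. We have $\mathbb E\sum_t\lambda^{(t)}M_t=0$ and $\mathbb E|\lambda\sum_tM_t|\le\Lambda W\sqrt T$. Therefore
$$\frac1T\sum_t\mathbb E\big[\lambda^{(t)}\alpha_g(V_g^{(t)}-b)\big]+\Lambda\alpha_g\mathbb E[b-\bar V_g]_+\le\Lambda\Big(\frac{2W}{\sqrt T}+2\bar\delta+K\zeta\Big).\tag{5}$$

**Combining the bounds.** Add (4) and (5), and divide by $\alpha_r$. Since $\Lambda\alpha_g/\alpha_r\ge1+\lambda^\star$ and $\sqrt2+2/\sqrt{\log2}\le4$, we obtain
$$\mathbb E\big[V^\star-\bar V_r+(1+\lambda^\star)[b-\bar V_g]_+\big]\le L_0G\Lambda\Big(4W\sqrt{\tfrac{\log|A|}T}+6\bar\delta\Big)+L_0K\Lambda\zeta .$$
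By Lemma B.1(ii), $V^\star-\bar V_r+\lambda^\star[b-\bar V_g]_+$ is nonnegative. It is therefore at least $[V^\star-\bar V_r]_+$, so the left side is at least $\mathbb E\,\mathrm{err}$. ∎

The parameters of the algorithm do not depend on $\zeta$. Hence, for an anchor built from earlier labels, the theorem holds with $\zeta$ replaced by the expected anchor error.

## E Proof of Theorem 4.1

**Admissible perturbations.** Let $\|\psi\|$ be the sum of the supremum of $|\psi|$ and the Lipschitz constant of $\psi$ on $I$. For $\mathcal L_\beta$, add the Hölder constant of $\psi^{(m)}$. For $\mathcal L_{\rm an}$, add $\sup_\Omega|\psi|$. By our choice of class constants, there is $c_0>0$ such that $\sigma_0+\psi$ is in the class whenever $\psi$ is real on $I$, $\psi(0)=0$ and $\|\psi\|\le c_0$.

**The instances.** Put $\Delta=5\varepsilon/\gamma$, which is at most $\frac14$ for small $\varepsilon$. The states are *idle*, *start*, *sure*, *prize* and *end*, and the initial state is *start*. The two actions differ only at *start*.

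- From *idle*, the next state is uniform over all states.
- From *start*, action 1 leads to *sure*. Action 2 leads to *prize* with probability $u+\Delta$ and to *end* otherwise.
- From *sure*, *prize* and *end*, the next state is *end*.

Larger $S$ and $A$ are obtained by duplicating *end* and action 1.

The reward is $v$ at *sure*, $1$ at *prize* and $0$ elsewhere. The utility is $0$ at *idle* and $1$ elsewhere, and $b=\gamma G$. Every policy has $V_g=G=b+1$. The trajectory *idle, end, end, …* is a $0$-anchor. Let $\sigma_g=\sigma_c=\sigma_0$, and define
$$\mathcal M_1:\ v=u+2\Delta,\ \ \sigma_r=\sigma_0;\qquad\qquad\mathcal M_0:\ v=u,\ \ \sigma_r=\sigma_0+\Delta\psi,$$
where the odd function $\psi$ is chosen below.

Action 2 loses $\gamma\Delta$ in $\mathcal M_1$, and action 1 loses $\gamma\Delta$ in $\mathcal M_0$. So the two errors of any output sum to $5\varepsilon$. By Lemma B.2, accuracy $\varepsilon$ requires at least $c/\delta^2$ labels, where $\delta$ bounds the difference in label probabilities. Only helpfulness comparisons can differ.

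**Hiding the reward change.** A feasible trajectory visits $\{\textit{sure},\textit{prize}\}$ at most once, so its reward return is $0$, $\gamma^k$ or $v\gamma^k$. A comparison therefore has gap $vp_1+p_2$, where $p$ is a signed sum of at most two of the vectors in Lemma B.3 and $|p_1|\le1$. In $\mathcal M_0$ the gap is $z=up_1+p_2\in E$. In $\mathcal M_1$ it is $z+2\Delta p_1$.

Apply Lemma B.3 to the difference of two such vectors $p$. It shows that $f(z):=p_1$ is well defined and Lipschitz on $E$. The function $f$ is also odd. Extend it to an odd Lipschitz map $\mathbb R\to[-1,1]$ by taking a Lipschitz extension, truncating it, and taking its odd part. Put
$$\varphi(z)=\frac{\sigma_0(z+2\Delta f(z))-\sigma_0(z)}\Delta=2f(z)\int_0^1\sigma_0'\big(z+2\Delta yf(z)\big)\,dy .$$
This function is odd, bounded by $\frac12$, and Lipschitz with a constant independent of $\Delta$. The label probability is $\sigma_0(z)+\Delta\varphi(z)$ in $\mathcal M_1$ and $\sigma_0(z)+\Delta\psi(z)$ in $\mathcal M_0$. We may thus take
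$$\delta=\Delta\sup_E|\psi-\varphi|,\qquad\text{provided that }\Delta\|\psi\|\le c_0 .$$

**Part (a).** Take $\psi=\varphi$. This is admissible for small $\Delta$ and gives $\delta=0$.

**Part (b).** Let $\psi$ be the convolution of $\varphi$ with a fixed smooth, even, compactly supported probability kernel, rescaled to width $h\le1$. Then $|\psi-\varphi|\le Ch$ and $|\psi^{(i)}|\le Ch^{1-i}$ for $1\le i\le m+1$. Interpolating between $i=m$ and $i=m+1$ gives $\|\psi\|\le Ch^{1-\beta}$. The choice $h=(C\Delta/c_0)^{1/(\beta-1)}$ is admissible and gives $\delta\le C\Delta^{\beta/(\beta-1)}$.

**Part (c).** Take $\psi$ from Lemma B.5. Cauchy's estimate gives $\|\psi\|\le e^{Cn^4}$. Let $n$ be the largest integer with $e^{Cn^4}\le\Delta^{-1/2}$. For small $\Delta$ this is admissible and $n\ge c\log^{1/4}\frac1\Delta$. Therefore
$$\delta\le C\Delta n^2\gamma^n\le\Delta\exp\big(-c\log^{1/4}\tfrac1\Delta\big).$$

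In each case, Lemma B.2 gives the stated bound. ∎

**Without the idle state.** If *idle* is deleted, the gaps in $\mathcal M_0$ form a finite symmetric set that does not depend on $\Delta$. The Lagrange interpolant $\psi$ of $\varphi$ on this set is odd and has $\|\psi\|\le C$. Then $\delta=0$ with analytic links, so no budget suffices, even if $g$ and $b$ are known.

## F Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1(a).** For $\tau\in\{\tau^-,\tau^+\}$, let
$$F_\tau(t)=\sigma_c\big((1-t)Gg(\varnothing)+tR_g(\tau)-b\big).$$
This function is holomorphic and bounded by $K$ on $\mathcal U=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\kappa/G\}$. By (1), an absolute label on $\tau^{[k]}$ has mean within $KG\gamma^{H+1}$ of $F_\tau(\gamma^k)$. By the bracket property, at least one of the two functions takes the value $\frac12$ on $[0,1]$.

Let $\Psi$ be the conformal map from $\mathcal U$ to the unit disc with $\Psi(0)=0$ and $\Psi'(0)>0$. By symmetry it is real on $[0,1]$, where $\Psi'\ge c$. Put
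$$z_k=\Psi(\gamma^k),\qquad B(z)=\prod_{k=0}^{n-1}\frac{z-z_k}{1-z_kz},\qquad c_k(z)=\frac{B(z)}{(z-z_k)B'(z_k)} .$$
Let $z\in[0,z_0]$, where $z_0=\Psi(1)<1$. Each factor of $B(z)$ has modulus at most $z_0$. Also $|B(z)/(z-z_k)|\le1/(1-z_0^2)$ and $|B'(z_k)|\ge\prod_{j\ne k}|z_k-z_j|\ge e^{-Cn^2}$. Hence $|c_k(z)|\le e^{Cn^2}$.

Integrate $F_\tau(\Psi^{-1}(y))/(B(y)(y-z))$ over circles of radius tending to $1$, on which $|B|\to1$ uniformly. The residue theorem gives
$$\sup_{t\in[0,1]}\Big|F_\tau(t)-\sum_{k<n}c_k(\Psi(t))F_\tau(\gamma^k)\Big|\le\frac{Kz_0^n}{1-z_0}.$$
Define $\hat F_\tau$ by replacing each $F_\tau(\gamma^k)$ in the sum with the average of $M$ absolute labels on $\tau^{[k]}$. Then $D=\max_\tau\sup_{[0,1]}|\hat F_\tau-F_\tau|$ satisfies
$$\mathbb ED\le Cz_0^n+e^{Cn^2}\big(M^{-1/2}+\gamma^{H}\big).$$

Let $(\hat\tau,\hat t)$ minimize $|\hat F_\tau(t)-\frac12|$ over both trajectories and $t\in[0,1]$. Then $|F_{\hat\tau}(\hat t)-\frac12|\le2D$. Let the anchor be $\hat\tau$ with probability $\hat t$ and the all-idle trajectory otherwise. Its error is at most $2LD$.

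Taking $n=O(\log\frac1\zeta)$, $M=e^{O(n^2)}$ and $H=O(n^2)$ makes the expected anchor error at most $\zeta$. This uses $2nM=\exp(O(\log^2\frac1\zeta))$ labels. Corollary 3.1 completes the proof. ∎

**Proof of Theorem 5.1(b).** Use the dynamics of Appendix E, with action 2 leading surely to *prize*. Let $r$ be the indicator of *sure*, let $g$ be the indicator of *prize*, and let $\sigma_r=\sigma_g=\sigma_0$. Every utility return lies in $\Gamma'=\{0\}\cup\{\gamma^k:k\ge0\}$. Every policy has $V_r+V_g=\gamma$, so for $b\in(0,\gamma)$ the error is $|\bar V_g-b|$.

Put $d_0=\gamma(1-\gamma)/4$, $b_0=(\gamma+\gamma^2)/2$ and $b_1=b_0+\Delta$, where $\Delta=5\varepsilon\le d_0$. Both thresholds are at distance at least $d_0$ from $\Gamma'$, and both have Slater margin at least $d_0$. Trajectories starting at *end* and at *prize* form a bracket for both.

The first instance has threshold $b_0$ and $\sigma_c=\sigma_0$. The second has threshold $b_1$ and
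$$\sigma_c(z)=\sigma_0(z+\Delta)-\big(\sigma_0(\Delta)-\tfrac12\big)\chi(z+b_1),\qquad\text{where }\chi(b_1)=1 .$$
Then $\sigma_c(0)=\frac12$, and $\|\sigma_c-\sigma_0\|\le C\Delta(1+\|\chi(\cdot+b_1)\|)$ for small $\Delta$. The label probabilities differ by at most $\delta=\Delta\sup_{\Gamma'}|\chi|$. The two errors of any output sum to at least $5\varepsilon$.

For $\mathcal L_1$ and $\mathcal L_\beta$, let $\chi$ be a translate of a fixed smooth bump, supported in $(b_1-d_0,b_1+d_0)$. The link is admissible for small $\Delta$, and $\delta=0$.

For $\mathcal L_{\rm an}$, let
$$\chi(y)=\prod_{k=0}^{n-1}\frac{y-\gamma^k}{b_1-\gamma^k}.$$
Then $\|\chi(\cdot+b_1)\|\le e^{Cn}$, so $n=\lfloor\log(1/\Delta)/(2C)\rfloor$ is admissible for small $\Delta$. A point of $\Gamma'$ is either a zero of $\chi$ or lies in $[0,\gamma^n]$. Hence
$$\delta\le d_0^{-n}\gamma^{n(n-1)/2}\le\exp\big(-c\log^2\tfrac1\Delta\big).$$
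Lemma B.2 gives both claims. ∎

**Proof of Theorem 5.2.** All sequences of state-action pairs are feasible, and any pair serves as $\varnothing$. Let $H$ be least with $KG\gamma^{H+1}\le\zeta/(4L)$.

To *test* an infinite sequence $\tau$, average $\tilde O(L^2\zeta^{-2})$ absolute labels on its first $H+1$ steps. We make $|S||A|+H+1$ tests. By Hoeffding's inequality, with probability at least $1-\zeta/G$ each result is within $\zeta/(2L)$ of $\sigma_c(R_g(\tau)-b)$. We work on this event.

First test the constant sequence $x^\infty$ for each state-action pair $x$. Let $x_-$ and $x_+$ give the smallest and largest results. Since $G\min g\le b\le G\max g$, the inequalities
$$R_g(y\,x_-^\infty)\le b+\zeta,\qquad R_g(y\,x_+^\infty)\ge b-\zeta\tag{6}$$
hold for the empty word $y$.

Now repeat the following step $H+1$ times. Test $y\,x_+x_-^\infty$. Append $x_+$ to $y$ if the result is at most $\frac12$, and append $x_-$ otherwise. At the end, output $y\,x_-^\infty$.

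If $g(x_+)\le g(x_-)$, then (6) for the empty word shows that every sequence in these two letters has return within $\zeta$ of $b$.

Otherwise, each step preserves (6). Appending $x_+$ leaves the second sequence unchanged, and the test certifies the first inequality. Appending $x_-$ leaves the first sequence unchanged. In that case $\gamma G\ge1$ gives $R_g(y\,x_-x_+^\infty)\ge R_g(y\,x_+x_-^\infty)$, and the test certifies that the latter is at least $b-\zeta$. After $H+1$ steps, the two returns in (6) differ by at most $G\gamma^{H+1}\le\zeta$. So the output has return within $2\zeta$ of $b$.

The failure event adds at most $\zeta$ to the expected error. Taking $\zeta$ proportional to $\varepsilon$ costs $\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$ labels, which is dominated by both rates of Corollary 3.1. ∎
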